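\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Batch learning and two coherence thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many sentences batch learners must hear for a population to share a language, when the overlaps among $n$ grammars are random. The answer is not the learning time of a single student, which has order $n$ for uniform overlaps. A common language first becomes sustainable at $(1+o(1))\,n\log\log n/\log n$ sentences. It arises unaided, from the equilibrium of learning without selection, at $(1/2+o(1))\,n$ sentences. We find the first threshold, with its constant, for every overlap density with power behavior at $1$. It follows that in a population the batch learner beats both the memoryless learner and the learner with full memory, even when all three have individual learning times of the same order.
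\end{abstract}
\maketitle

\section*{Introduction}
A child hears $b$ sentences and then settles on one of $n$ grammars. Nowak, Komarova and Niyogi \cite{nkn,knn} asked how large $b$ must be for a population of such children to have a common language. They called the answer the \emph{coherence threshold}, and found it when all pairs of grammars overlap equally. The work of Komarova and Rivin \cite{kr} and of Rivin \cite{r1} on \emph{random} overlaps grew out of these models, but it concerns one student and one teacher. If the density of overlaps satisfies $f(1-x)\sim c_fx^\beta$ as $x\to0$, and $\alpha=1+\beta>0$, then a batch learner needs on the order of $n^{1/\alpha}$ sentences \cite{r1}. One would expect this to be the coherence threshold too.

In this paper we analyze the population itself, and find that the expectation is wrong. Write $x_i(t)$ for the share of grammar $i$. Write $\phi(x)$ for the \emph{coherence}, the probability that one random speaker understands another, and $\mu<1$ for the mean overlap.

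\begin{itheorem}\label{A}
Let $b_*=\bigl(c_fn/(\alpha\log n)\bigr)^{1/\alpha}\log\log n$ and fix $\theta>0$. The following hold with probability tending to $1$.
\begin{itemize}
\item If $\theta<1$, then for every $b\le\theta b_*$ and every initial state,
$$\limsup_{t\to\infty}\Bigl(\max_ix_i(t)+|\phi(x(t))-\mu|\Bigr)=o(1).$$
\item If $\theta>1$ and $b=\lfloor\theta b_*\rfloor$, there is a forward invariant set of states on which one grammar has share $1-o(1)$. This set has nonempty interior and contains an equilibrium.
\end{itemize}
\end{itheorem}

So the least $b$ which permits lasting coherence is $(1+o(1))b_*$. It takes more to create a common language than to keep one. Let $\pi$ be the state which the population reaches when communication brings no advantage.

\begin{itheorem}\label{B}
Let the overlaps be uniform, let $b=\lfloor\gamma n\rfloor$ with $\gamma>0$ fixed, and let $x(0)=\pi$.
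\begin{itemize}
\item If $\gamma<1/2$, then $\sup_{t\ge0}\bigl(\max_ix_i(t)+|\phi(x(t))-\mu|\bigr)\to0$ in probability.
\item If $1/2<\gamma<1$, the most frequent grammar $i$ starts with share $n^{\gamma-1+o(1)}$, and $\inf_{t\ge\sqrt n}x_i(t)\to1$ in probability.
\item If $\gamma>1$, then $\pi$ is already concentrated on boundedly many grammars: $\E\sum_i\pi_i1_{\{\pi_i\le y\}}\le Cy^{1-1/\gamma}+o(1)$ for each $y>0$.
\end{itemize}
\end{itheorem}

None of these thresholds depends on the strength of selection.

Section \ref{model} sets up the model, Section \ref{prev} describes earlier work, and Section \ref{gen} collects general bounds. Theorem \ref{A} is proved in Sections \ref{below} and \ref{above}, and Theorem \ref{B} in Sections \ref{neutral}--\ref{super}. Section \ref{comp} compares the three learning algorithms, which we now recall.

\subsection*{Batch Learning}
The student discards every grammar which fails on at least one of the $b$ sentences, and picks one of the survivors uniformly at random.

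\subsection*{Memoryless Learning and Learning with Full Memory}
The student holds one random guess until a sentence refutes it. The memoryless learner then draws a new guess uniformly from all grammars. The learner with full memory draws from those not yet tried.

\section{The mathematical model}\label{model}
The overlap $a_{ij}$ is the probability that a sentence of grammar $i$ fits grammar $j$. We have $a_{ii}=1$, and the other $a_{ij}$ are independent with density $f$. We adopt the \emph{independence hypothesis} of \cite{r1}: a sentence fits different grammars independently. With teacher $i$, the wrong grammars therefore survive independently, with probabilities $s_{ij}=a_{ij}^b$. Let $Q_{ij}$ be the probability that the student ends with grammar $j$, and put
$$s_i=\sum_{j\ne i}s_{ij},\quad \eps_i=1-Q_{ii},\quad \tau_i=1/\eps_i,\quad P_{ij}=Q_{ij}/\eps_i\ \ (j\ne i),\quad P_{ii}=0.$$
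The vector $\pi$ is the stationary distribution of $Q$.

Following \cite{knn}, put $F_{ij}=(a_{ij}+a_{ji})/2$ and $\phi(x)=\sum x_iF_{ij}x_j$. The fitness of grammar $i$ is $w_i=w_0+(Fx)_i$, where the background fitness $w_0>0$ is fixed. The mean fitness is $\bar w=w_0+\phi$. The probability vector $x$ obeys the \emph{language dynamical equation}
\begin{equation}\label{lde}
\dot x=(x\circ w)Q-\bar wx,
\end{equation}
where $\circ$ is the coordinatewise product.

We write ``whp'' for ``with probability tending to $1$ as $n\to\infty$'', and $X\lesssim Y$ for $X\le n^{o(1)}Y$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. The letters $c,C$ denote positive constants which may change from line to line. Row $i$ of a matrix $F$ is $F_i$.

\section{Previous results}\label{prev}
When $a_{ij}=a$ for all $i\ne j$, symmetry makes \eqref{lde} explicitly tractable. The threshold then has order $n$ for memoryless learners and $\log n$ for batch learners \cite{nkn,knn}, and the bifurcations were classified by Mitchener \cite{mit}. For random overlaps, the equilibria were explored numerically in \cite{nkn}. The rigorous results known to us \cite{kr,r1,r2} give the order of the number of sentences needed to learn from one given teacher:
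$$\begin{array}{l|ccc}
&\beta>0&\beta=0&\beta<0\\ \hline
\text{memoryless, or full memory}&n&n\log n&n^{1/\alpha}\\
\text{batch}&n^{1/\alpha}&n&n^{1/\alpha}
\end{array}$$
The last row expresses the condition $nm_b\asymp1$, where the $m_b=\E a_{12}^b$ are the moments from which the zeta function of \cite{r1} is built. At $b_*$ we have instead $nm_b\asymp\log n/(\log\log n)^\alpha$. A typical grammar is then unlearnable, and coherence rests on an exceptional one. The main difficulty in Theorem \ref{A} is to show that no other exceptional grammar can invade it.

Several ideas behind Theorem \ref{B} have precedents. Learning without selection is treated as a Markov chain in \cite{gk}. Our chain turns out to be a trap model in the sense of Bouchaud \cite{bou}, and $\gamma=1$ is its glass transition. The feedback exploited in Section \ref{super} is a form of the reaction term familiar from the physics of random replicators, a subject begun in \cite{do}. From Bordenave, Caputo and Salez we take the device of generating walks together with their environment, and the following consequence of their Theorem 1.

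\begin{theorem}[\cite{bcs}]\label{bcs}
Let $P'$ be obtained from an $n\times n$ stochastic matrix $(p_{ij})$ by permuting the entries of each row independently and uniformly. Suppose that $-n^{-1}\sum p_{ij}\log p_{ij}=O(1)$, that $\max_i\sum_jp_{ij}\log^2p_{ij}=o(\log n)$, and that $\limsup_n n^{-1}\#\{(i,j):p_{ij}>1-\eta\}\to0$ as $\eta\to0$. Then whp $P'$ has a unique stationary law, and after $C\log n$ steps the chain is within $o(1)$ of it in total variation, from every starting point.
\end{theorem}

\section{General bounds on the learning matrix}\label{gen}
\begin{lemma}\label{Q}
For $j\ne i$,
$$Q_{ij}\le Q_{ii}\le\frac1{s_i},\qquad \frac{s_{ij}}{2+s_i}\le Q_{ij}\le\frac{s_{ij}}2,\qquad \frac{s_{ij}}{2s_i}\le P_{ij}\le\frac{2s_{ij}}{s_i}.$$
In particular $2/s_i\le\tau_i\le1+2/s_i$.
\end{lemma}
\begin{proof}
Let $N$ count the wrong survivors, and $N_j$ those other than $j$. Grammar $i$ always survives, so $Q_{ij}\le Q_{ii}=\E(1+N)^{-1}=\int_0^1\prod_{k\ne i}(1-s_{ik}t)\,dt\le1/s_i$. Also $Q_{ij}=s_{ij}\E(2+N_j)^{-1}$. Jensen's inequality gives the second claim. For the third, $\E(2+N_j)^{-1}$ lies between $\E(2+N)^{-1}$ and twice that number.
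\end{proof}

Put $r=(\alpha\log n/(c_fn))^{1/\alpha}$, so that $b_*r=\log\log n$.

\begin{lemma}\label{count}
For each $u>0$ there is $c>0$ such that a given row has at least $c\log n$ overlaps above $1-ur$, except with probability $n^{-c}$. If $u>1$, we can choose $c$ so that whp all rows have this property.
\end{lemma}
\begin{proof}
The count is binomial with mean $(u^\alpha+o(1))\log n$. By Chernoff's bound, the exponent of $1/n$ in the failure probability tends to $u^\alpha$ as $c\to0$.
\end{proof}

\begin{lemma}\label{flat}
Whp, $\phi(x)=\mu+o(1)$ uniformly over all states with $\max x_i\le(\log n)^{-2}$.
\end{lemma}
\begin{proof}
Such a state is a convex combination of uniform distributions on sets of size $m=\lfloor\log^2n\rfloor$. By Hoeffding's inequality and a union bound, the average of $a_{ij}$ over any product of two such sets is $\mu+O(\sqrt{(\log n)/m})$.
\end{proof}

Let $h=(\log n)^2/b$, and draw an \emph{edge} $i\to j$ when $i\ne j$ and $a_{ij}>1-h$. We use this graph only when $(\log n)^{-C}\le br\le C\log n$. Then whp all in-degrees and out-degrees are at most $(\log n)^C$, and all $s_i\ge n^{-C}$. Hence the off-diagonal entries of $Q$ and $P$ on non-edges are negligible.

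Let $\G$ be the $\sigma$-field generated by the numbers $\max(a_{ij},1-h)$. Given $\G$, the overlaps on non-edges are independent, with density $f$ conditioned on $[0,1-h]$. Building $Q$ and $P$ from the numbers $\max(a_{ij},1-h)$ changes them negligibly. The same holds for their stationary laws once the chains mix in polynomial time. Our concentration estimates need only polynomial accuracy over polynomial times, so in them we treat these objects as $\G$-measurable.

In the next lemma, cycles, balls and connectedness ignore directions, and two opposite edges form a cycle. Walks follow directions.

\begin{lemma}\label{graph}
Suppose each vertex is \emph{marked} with probability at most $n^{-c}$, according to the unordered entries of its row. There is $N_0=N_0(c)$ such that, for each fixed $\ell$, the following hold whp.
\begin{enumerate}
\item A connected subgraph with at most $\ell$ vertices has at most one cycle and at most $N_0$ marked vertices. If it has a cycle, it has no marked vertex.
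\item At most two walks of a given length $k\le\ell$ join two given vertices, and each visits marked vertices at most $N_0$ times.
\item The ball of radius $(\log\log n)^2$ about vertex $1$ is a tree, with no marked vertex other than possibly $1$.
\end{enumerate}
This remains true if row $1$ is conditioned on a symmetric event of probability at least $1/n$.
\end{lemma}
\begin{proof}
Condition on the unordered rows. Whp there are at most $n^{1-c/2}$ marked vertices, and any $e$ given edges are present with probability at most $((\log n)^C/n)^e$. The expected number of subgraphs with $v\le\ell$ vertices, $e$ edges and $m$ marked vertices is then $\lesssim n^{v-e-cm/2}$. This proves (1). For (2), note that three such walks would together contain two cycles, and that a walk which repeats a vertex contains a cycle. For (3), count paths from $1$ of length at most $3(\log\log n)^2$ which end at a marked vertex or close a cycle. Their expected number is $\lesssim n^{-c/2}+n^{-1}$.
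\end{proof}

\section{$\theta<1$}\label{below}
In this section and the next we divide \eqref{lde} by $\bar w$, which only changes the time:
\begin{equation}\label{rel}
\dot x=(x\circ\rho)Q-x,\qquad \rho_j=w_j/\bar w\le K:=1+1/w_0.
\end{equation}
Thus $x(t)\le e^{-t}x(0)+K\int_0^te^{s-t}x(s)Q\,ds$. Iterating $k$ times gives
\begin{equation}\label{iter}
\limsup_{t\to\infty}\max_jx_j(t)\le K^k\max_{i,j}(Q^k)_{ij}.
\end{equation}

Let $b_0=b_*(\log n)^{-4/\alpha}$. Whp each row has at least $\log^4n$ overlaps above $1-1/b_0$. So $s_i\ge\log^3n$ for all $b\le b_0$, and we take $k=1$.

For $b_0\le b\le\theta b_*$, apply Lemma \ref{count} with $1<u<1/\theta$. Every $s_i$ is at least $(\log n)^{1-\theta u-o(1)}$, so every entry of $Q$ is at most $(\log n)^{-c}$. Use the graph belonging to $b_0$. If pauses are allowed, at most $2^{k+1}$ walks of length $k$ join two vertices. Hence $(Q^k)_{ij}\le2^{k+1}(\log n)^{-ck}$, up to a negligible error.

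In both ranges a fixed $k$ makes \eqref{iter} $o(\log^{-2}n)$. Lemma \ref{flat} now gives the first part of Theorem \ref{A}.

\section{$\theta>1$}\label{above}
A dominant grammar is surrounded by a small cloud of speakers who mislearned it. A rival can invade if it is almost as easy to learn and communicates better with that cloud. We first find a grammar without such a rival. Put $d=1-\mu$ and $\vartheta=1/(1+w_0)$.

\subsection*{The choice of a grammar}
Let $Y=a_{12}^b$ and $\psi(\lambda)=-(n-1)\log\E e^{-\lambda Y}$. Let $\E_\lambda$ denote expectation under the law tilted by $e^{-\lambda Y}$, and put $M=(n-1)\E_\lambda(\lambda Y)$. Take $\lambda=(\log n)^u$, with $u$ in a compact subset of $(0,\infty)$. Substituting $1-a_{12}=(\log\lambda+y)/b$, so that $\lambda Y\sim e^{-y}$, we get
$$\psi\sim(u/\theta)^\alpha\log n,\qquad M\sim\frac{\alpha\psi}{u\log\log n},\qquad (n-1)\E_\lambda(\lambda Y)^k\sim(k-1)!\,M$$
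for each fixed $k\ge1$. By continuity we can choose $u=\theta+o(1)$ so that
\begin{equation}\label{tilt}
\psi=\log n+M-2M^{2/3}.
\end{equation}

Call row $i$ \emph{good} if $|\lambda s_i-M|\le M^{2/3}$ and $\lambda^2\sum_{j\ne i}s_{ij}^2\le1.1M$. We restrict these sums to edges, a negligible change, so that goodness is $\G$-measurable. Under the tilted law a row is good whp, by Chebyshev's inequality. Under the original law it is therefore good with probability at least $\frac12e^{M-M^{2/3}-\psi}=e^{M^{2/3}}/(2n)$.

Conditioning a uniformly chosen row to be good multiplies the law of the matrix by $N/\E N$, where $N$ is the number of good rows. This tends to $1$ in $L^1$. So we may assume that row $1$ is conditioned to be good and the other rows are unconditioned. By Lemma \ref{Q},
$$\eps:=\eps_1\sim s_1/2=(\log n)^{1-\theta+o(1)},\qquad \sum_kP_{1k}^2\le1.2/M.$$
Put $t_j=\sum_{k:1\to k}P_{1k}(F_{jk}-\mu)$ and $y_j=1+\vartheta(t_j-3d/8)$. Note that $y_j\le2$.

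\begin{lemma}\label{rival}
Whp $\eps_j\ge(\max(1,y_j)-o(1))\eps$ for all $j\ne1$ not adjacent to $1$.
\end{lemma}
\begin{proof}
By \eqref{tilt} and Markov's inequality, $\PP(\lambda s_j<M-3M^{2/3})\le e^{-M^{2/3}}/n$. So whp $s_j\ge(1-o(1))s_1$ for all $j$.

Now condition on row $1$, and let $s_j'$ be $s_j$ without the terms with $1\to k$. It is independent of $t_j$, and $\E e^{-\lambda s_j'}=e^{-\psi+o(1)}$. For $y\ge0$ we have $\E e^{y(a_{12}-\mu)}\le e^{dy^2/2}$, since $1-a_{12}\ge0$ has second moment at most $d$. Hence $\E e^{Mt_j}\le\exp(\frac14dM^2\sum P_{1k}^2)\le e^{0.3dM}$, and
$$\PP\bigl(\lambda s_j'<M(1+t_j-3d/8)\bigr)\le e^{-\psi+o(1)+M-0.075dM}=o(1/n).$$
A convex combination of the two lower bounds on $s_j$ gives $s_j\ge(y_j-o(1))s_1$. Apply Lemma \ref{Q}.
\end{proof}

\subsection*{The cloud}
Mark $j$ if $s_j<\sqrt{\log n}$. By Lemma \ref{count} with $u=1/(4\theta)$, this has probability at most $n^{-c}$, so Lemma \ref{graph} applies. In an unmarked row, all entries of $Q$ and $P$ are at most $q=2/\sqrt{\log n}$.

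For the rest of this section vectors are indexed by $j\ne1$, and $P^\circ,Q^\circ$ are the restrictions of $P,Q$ to these indices. Let $D_j=\vartheta(w_0+F_{1j})\le1$, which is the value of $\rho_j$ when $x_1=1$. Put $\zeta^m=P_1(\operatorname{diag}(D)P^\circ)^m$. Up to a negligible error, $\zeta^m$ lives on level $m+1$ of the tree about $1$, and depends on $D$ only through earlier levels.

\begin{lemma}\label{cloud}
Fix $m_0$ and let $\zeta=\sum_{m=0}^{m_0}\zeta^m$. Then $\zeta\cdot(1-D)\le1$. Whp, for all marked $j\ne1$, we have $(F_j-F_1)\cdot\zeta=t_j-d/2+o(1)$.
\end{lemma}
\begin{proof}
The first claim follows from $\zeta^m\cdot(1-D)\le\|\zeta^m\|_1-\|\zeta^{m+1}\|_1$.

We have $F_j\cdot\zeta^0=\mu+t_j+o(1)$ by definition. We have $F_1\cdot\zeta^0=\mu+d/2+o(1)$ by Chebyshev's inequality, since $a_{1k}=1-o(1)$ on edges. For $m\ge1$ the tree structure gives $\|\zeta^m\|_2^2\le2q/M=o(1/\log n)$. Marked vertices are far from $1$. So Hoeffding's inequality, given $\G$ and $D$, yields $F_j\cdot\zeta^m=\mu\|\zeta^m\|_1+o(1)$ for all of them at once. Conditioning only on $\G$ and the earlier levels of $D$ gives the same estimate for $F_1\cdot\zeta^m$.
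\end{proof}

Let $\eta=\vartheta d/40$. Put $\rho_j^-=D_j-\sqrt\eps$ for all $j$, and
$$\rho_j^+=\begin{cases}D_j+\sqrt\eps,&j\text{ unmarked},\\ 1+(1-\eta)\eps_j,&j\text{ marked},\end{cases}\qquad A^\pm_{jk}=\frac{\rho_j^\pm\eps_j}{1-\rho_j^\pm Q_{jj}}P^\circ_{jk}.$$
For unmarked $j$ the denominator is $1-o(1)$ and the fraction is $(1+o(1))D_j$. For marked $j$ the denominator is at least $\eta\eps_j$ and the fraction is at most $CD_j$.

\begin{lemma}\label{contract}
For some fixed $\ell$, whp all row sums of $(A^+)^\ell$ are at most $1/2$.
\end{lemma}
\begin{proof}
Let $J_k$ be the $P$-chain started at $j$. Put $k_0=N_0+6$ and $D_1=0$. By Lemma \ref{graph}(2), row $j$ sums to at most $C^{N_0}\Pi_j+o(1)$, where $\Pi_j$ is the average of $\prod_{k_0\le k<\ell}D_{J_k}$ over the chain and $C$ does not depend on $\ell$.

Given $\G$, the $D_l$ are independent with means at most $1-\vartheta d/2$. A step closing a cycle starts at an unmarked vertex, so the chain repeats a vertex within $\ell$ steps with probability $O(q)$. Thus $\E(\Pi_j\mid\G)\le(1-\vartheta d/2)^{\ell-k_0}+o(1)$.

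Changing $D_l$ changes $\Pi_j$ by at most $\sum_{k_0\le k<\ell}(P^k)_{jl}$. These numbers are $O(q^6)$ by Lemma \ref{graph}(2), and their sum over $l$ is at most $\ell$. By McDiarmid's bounded differences inequality, whp all $\Pi_j$ are within $o(1)$ of their conditional means. Take $\ell$ large.
\end{proof}

\subsection*{The invariant set}
By Lemma \ref{contract} the series
$$z_j^\pm=\frac{(1\pm\sqrt\eps)\eps}{1-\rho_j^\pm Q_{jj}}\sum_{m\ge0}\bigl(P_1(A^\pm)^m\bigr)_j$$
converge. They satisfy $0<z^-<z^+$ and
\begin{equation}\label{corner}
z^\pm=(1\pm\sqrt\eps)\eps P_1+(z^\pm\circ\rho^\pm)Q^\circ.
\end{equation}
The vector $P_1(A^\pm)^m$ has mass at most $C2^{-m/\ell}$, and for fixed $m$ it is within $o(1)$ of $\zeta^m$ in $\ell^1$. Its mass on marked vertices is negligible for $m<(\log\log n)^2-1$. So marked vertices carry only $o(\eps)$ of $z^\pm$, although their denominators may be as small as $c\eps$. Consequently, for a large fixed $m_0$, every $z$ in the box $z^-\le z\le z^+$ satisfies $\|z-\eps\zeta\|_1\le\eta\eps$.

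Let $x=(x_1,z)$ be a state with $z$ in this box. Then $\|z\|_1=O(\eps)$, so $x_1\rho_1=1+O(\eps)$ and $\rho_j=D_j+O(\eps)$. More precisely, Lemma \ref{cloud} gives
$$\rho_1=1+z\cdot(1-D)+O(\eps^2)\le1+(1+\eta+o(1))\eps.$$
Also $w_j-w_1\le(F_j-F_1)\cdot z$. For marked $j$, Lemmas \ref{cloud} and \ref{rival} therefore give
$$\rho_j-1\le\bigl(1+\vartheta(t_j-d/2)+2\eta+o(1)\bigr)\eps=(y_j-3\eta+o(1))\eps\le(1-\eta)\eps_j.$$
Thus $\rho^-\le\rho\le\rho^+$ throughout the box. By \eqref{rel}, $\dot z=x_1\rho_1\eps P_1+(z\circ\rho)Q^\circ-z$. Comparison with \eqref{corner} shows that this field points inward on every face. The box is forward invariant, and it contains an equilibrium by Brouwer's theorem. This proves Theorem \ref{A}.

\section{Learning without selection}\label{neutral}
From here through Section \ref{super} the overlaps are uniform and $b=\lfloor\gamma n\rfloor$. Put $\gamma'=b/(n-1)$. The variable $E_i=-(n-1)\log\max_{j\ne i}a_{ij}$ is standard exponential, and is independent of the ratios of the $a_{ij}$, $j\ne i$, to their maximum. So $s_i=e^{-\gamma'E_i}\hat s_i$, where $\hat s_i\ge1$ is independent of $E_i$ and has bounded mean. By Lemma \ref{Q},
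\begin{equation}\label{tail}
\PP(\tau_i>y)\asymp y^{-1/\gamma}\qquad(1\le y\le n^C).
\end{equation}
If $\nu$ is the stationary law of $P$, then $\pi_i=\nu_i\tau_i/\bar\tau$, where $\bar\tau=\sum\nu_i\tau_i\ge1$.

Walks can be generated together with $P$. On the first visit to a vertex, draw the unordered entries of its row. At each step choose an entry according to its size, and if it has not been used before, assign it a uniformly random unused column.

\begin{lemma}\label{mix}
There is $t=n^{o(1)}$ such that whp every row of $P^t$ is within $n^{-10}$ of $\nu$ in $\ell^1$. Moreover, whp $\max\nu_i\lesssim1/n$, and for all $\xi\in\mathbb R^n$,
\begin{equation}\label{poin}
\sum_i\pi_i\eps_i(\xi_i-\nu\cdot\xi)^2\lesssim\En(\xi):=\tfrac12\sum_{i,j}\pi_iQ_{ij}(\xi_i-\xi_j)^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $P'$ have the same rows as $P$, each permuted uniformly over all $n$ columns. We may suppose that $P$ is recovered by exchanging, in each row, the zero with the diagonal entry.

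We check the hypotheses of Theorem \ref{bcs}. The successive gaps between the ranked numbers $-\log s_{ij}$, $j\ne i$, are independent exponentials. Their means are at least $\gamma'$, and are $\gamma+o(1)$ for the first $o(n)$ gaps. With Lemma \ref{Q} this gives $\E\sum_j\sqrt{P_{ij}}=O(1)$, which bounds the entropy. The law of the first gap gives the third hypothesis. The second holds because each row is carried, up to a negligible error, by $(\log n)^C$ entries. So whp the rows of $P'^k$ are within $o(1)$ of one law $\nu'$ for all $k\ge t_0=\lceil\log^{3/2}n\rceil$.

The two chains can be coupled until the $P'$-chain uses a diagonal entry. Averaged over the matrix, this happens within $2t_0$ steps with probability $O(t_0/n)$. So whp, for all but $\log^2n$ vertices $i$, row $i$ of $P^k$ is within $1/5$ of $\nu'$ in total variation for $t_0\le k\le2t_0$.

Fix $\delta>0$, and mark the rows of $P$ with fewer than $c_\delta\log n$ entries above $n^{-\delta}$. For small $c_\delta$ this has probability at most $n^{-c}$, by the description of the gaps. Starting anywhere, follow the largest entry at marked vertices and any entry above $n^{-\delta}$ at unmarked ones. Stop after three steps of the second kind. By Lemma \ref{graph}(2), these walks have bounded length and reach $c\log^3n$ vertices, each with probability at least $n^{-4\delta}$. One of these vertices is outside the exceptional set above. So any two rows of $P^{2t_0}$ share mass at least $n^{-4\delta}/2$. As $\delta$ is arbitrary, the first claim follows.

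The conductance of $P$ is then at least $1/(4t)$. Cheeger's inequality, applied to the average of $P$ and its time reversal, gives \eqref{poin}; see \cite[Chapters 7 and 13]{lp}.

Finally, generate $k=\lceil\log n\rceil$ walks of length $t$ from uniform starting points. To end at $j$, a walk must start at, or use a new entry to reach, either $j$ or a vertex of an earlier walk. Given the earlier walks, this has probability $O(kt^2/n)$. So the $k$-th moment of $n^{-1}\sum_i(P^t)_{ij}$ is at most $(Ckt^2/n)^k$. Markov's inequality and a union bound give $\max\nu_j\lesssim1/n$.
\end{proof}

\begin{lemma}\label{stat}
For each $\delta>0$, whp $\nu\{i:\tau_i>y\}\ge cy^{-1/\gamma}$ for all $1\le y\le n^{\gamma-\delta}$, with $c$ independent of $\delta$. If $\gamma<1$, then whp $\max\pi_i=n^{\gamma-1+o(1)}$. Also, with probability $1-O(\eta)-o(1)$, we have $\bar\tau\le1/\eta$, and the second largest $\pi_i$ is at most $1-\eta$ times the largest.
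\end{lemma}
\begin{proof}
Generate two walks of length $t$ as above. Except with probability $O(t^2/n)$, each ends at a new vertex, whose row is then a fresh sample. Let $p_y=\PP(\tau_i>y)$. It follows that $\nu\{\tau_i>y\}$ has mean $p_y+O(t^2/n)$ and variance $O(p_yt^2/n)$. Apply Chebyshev's inequality at dyadic $y$.

Let $\gamma<1$. We have $\max\tau_i\lesssim n^\gamma$, and after this truncation one walk gives $\E\bar\tau=O(1)$. Also $\pi_i\lesssim\tau_i/n$. The lower bound on $\max\pi_i$ follows from the first claim at $y=n^{\gamma-\delta}$, since $\#\{\tau_i>y\}\lesssim np_y$. In particular the most frequent grammar has $\tau_i=n^{\gamma+o(1)}$, and hence $E_i\ge\frac12\log n$.

Fix $i$ and condition on everything except $E_i$. We may assume $\hat s_i\le(\log n)^C$, as whp this holds for all $i$. For $E_i\ge\frac12\log n$, Lemma \ref{Q} shows that the off-diagonal part of $Q_i$ is a fixed vector times $(1+o(1))e^{-\gamma'E_i}$, entry by entry. By the Markov chain tree theorem, $\pi_l$ is proportional to the total weight of the spanning trees directed toward $l$. Such a tree uses one entry of row $i$ if $l\ne i$, and none if $l=i$. So in this range
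\begin{equation}\label{tree}
\pi_i/\pi_l=(1+o(1))K_le^{\gamma'E_i}\qquad(l\ne i),
\end{equation}
with $K_l$ independent of $E_i$. The exponential law has no memory. Hence the probability that $E_i$ is in this range and $i$ leads by a factor less than $1/(1-\eta)$ is at most $C\eta+o(1)$ times the probability that $i$ leads. Sum over $i$.
\end{proof}

\subsection*{The case $\gamma>1$}
Lemma \ref{stat} gives $\bar\tau\gtrsim n^{\gamma-1}$. By \eqref{tail}, rows with $E_i<\frac12\log n$ contribute $\lesssim n^{(\gamma-1)/2}$ to $\bar\tau$, so they have $\pi$-mass $o(1)$. For the other rows, \eqref{tree} gives $\pi_i/(1-\pi_i)\sim e^{\gamma'(E_i-E^*)}$, where $E^*$ does not depend on $E_i$. Integrating over $E_i$, we get for small $y$
$$\E\bigl(\pi_i;\ \pi_i\le y,\ E_i\ge\tfrac12\log n,\ \hat s_i\le(\log n)^C\bigr)\le Cy^{1-1/\gamma}\,\PP(\pi_i>1/2).$$
The events on the right are disjoint. Summing over $i$ proves the third part of Theorem \ref{B}.

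\section{Two estimates for the selection term}\label{two}
Let $\omega=1/(1+2w_0)<1$ and $W_{ij}=\omega(a_{ij}+a_{ji}-1)$. Then $W_{ii}=\omega$ and $|W_{ij}|\le\omega$. Rescaling time by a constant turns \eqref{lde} into
\begin{equation}\label{cent}
\dot x=xL+(x\circ g)Q-(x\cdot g)x,\qquad g=Wx,\quad L=Q-I.
\end{equation}
Obtain $a'$ from $a$ by replacing each overlap on an edge with a fresh uniform sample from $[0,1-h]$. Put $W'_{ij}=\omega(a'_{ij}+a'_{ji}-1+h)$ and $W'_{ii}=0$. The $W'_{ij}$, $i<j$, are independent, identically distributed, symmetric about $0$, and independent of $\G$. Their variance $v_0$ is bounded below. In each row, all but $(\log n)^C$ entries of $W-W'$ are at most $h\lesssim1/n$ in size.

\begin{lemma}\label{norm}
For $\G$-measurable weights $u_i\ge0$, the matrix $(\sqrt{u_i}W_{ij}\sqrt{u_j})$ has norm $\lesssim(\max u_i\sum u_i)^{1/2}$ whp.
\end{lemma}
\begin{proof}
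For $W'$ this is the matrix Hoeffding inequality \cite{tropp}. The difference $W-W'$ contributes $\lesssim\max u_i+n^{-1}\sum u_i$.
\end{proof}

For a time horizon $T\in[1,\infty]$ put
$$\chi=\sum_i\pi_i\min(\tau_i,T),\qquad u_i=\pi_i\bigl(\min(\tau_i,T)+\chi\bigr),$$
$$V(\xi)=\sum_i\pi_i\xi_i^2,\qquad \|\xi\|_*^2=\sum_i\pi_i^2\xi_i^2/u_i.$$
Since $\sum u_i=2\chi$, we have $\|\pi\circ\xi\|_1\le\sqrt{2\chi}\,\|\xi\|_*$.

\begin{lemma}\label{star}
Suppose $\xi$ has mean zero under a probability vector bounded by $K\pi$, where $K$ is a constant and $4K^2\chi\le T$. Then $\|\xi\|_*^2+\|Q\xi\|_*^2\lesssim\En(\xi)+V(\xi)/T$.
\end{lemma}
\begin{proof}
Let $\bar\xi=\nu\cdot\xi$, $\xi^\circ=\xi-\bar\xi$ and $N(\xi)=\sum\pi_i(\eps_i+1/T)\xi_i^2$. By the hypothesis and Cauchy--Schwarz, $\bar\xi^2\le K^2\chi N(\xi^\circ)$. By \eqref{poin},
$$N(\xi^\circ)\le n^{o(1)}\En(\xi)+2V(\xi)/T+2\bar\xi^2/T,$$
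and the last term is at most $N(\xi^\circ)/2$. Next, $\|\xi\|_*^2\le2N(\xi^\circ)+2\bar\xi^2/\chi$, and likewise for $Q\xi=Q\xi^\circ+\bar\xi$. Finally $N(Q\xi^\circ)\le4N(\xi^\circ)$. Indeed $Q$ is a contraction on $\ell^2(\pi)$, and it has norm at most $2$ on $\ell^2(\nu)$ because $Q\le I+P$ entrywise.
\end{proof}

\section{$\gamma<1/2$}\label{sub}
Take $T=\infty$. By \eqref{tail}, whp $\sum\tau_i^2\lesssim n$. Since $\pi_i\lesssim\tau_i/n$,
$$\chi\lesssim1,\qquad\|\pi\|_2\lesssim n^{-1/2},\qquad\max u_i\lesssim n^{2\gamma-1},\qquad V(\xi)\lesssim n^\gamma\|\xi\|_*^2.$$
Hoeffding's inequality for $W'$ then gives $\|W\pi\|_\infty\lesssim n^{-1/2}$.

Write $x=\pi+\pi\circ\xi$, so that $\pi\cdot\xi=0$. By \eqref{cent},
$$\tfrac12\dot V=-\En+\sum_ix_ig_i(Q\xi)_i-(x\cdot g)V\le-\En+\sum_i\pi_ig_i(Q\xi)_i+2\|g\|_\infty V.$$
Insert $g=W\pi+W(\pi\circ\xi)$. By Lemmas \ref{norm} and \ref{star}, the last sum is $\lesssim n^{-1/2}\sqrt\En+n^{\gamma-1/2}\En$. Also $\|g\|_\infty\lesssim n^{-1/2}+\sqrt\En$ and $V\lesssim n^\gamma\En$. Therefore
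$$\tfrac12\dot V\le-\En+n^{o(1)}\Bigl(n^{-1/2}\sqrt\En+n^{\gamma-1/2}\En+\sqrt{n^\gamma V}\,\En\Bigr).$$
If $V=n^{-1/2}$, then $\En\gtrsim n^{-1/2-\gamma}$ and the right side is negative. As $V(0)=0$, we get $\|x(t)-\pi\|_1\le\sqrt V\le n^{-1/4}$ for all $t$. With Lemma \ref{flat}, this proves the first part of Theorem \ref{B}.

\section{$1/2<\gamma<1$}\label{super}
A frequent grammar raises the fitness of the grammars which communicate well with it. These multiply, and in turn raise its fitness. We show that this feedback runs away, and does so for just one grammar.

Relabel so that $p=\pi_1$ is the largest share. Fix a small $\eta>0$ and work on the event of Lemma \ref{stat}. Constants may depend on $\eta$. Put $\sigma=2-1/\gamma\in(0,1)$. For a small $\delta>0$, chosen below, define the \emph{leaders} $S=\{i:\tau_i>n^{\gamma-\delta}\}$ and the \emph{bulk} $B=S^c$. Then $1\in S$ and $|S|\le n^{2\delta}$ whp. We write $x_B=x\circ1_B$ and $x(S)=\sum_{l\in S}x_l$. Define $T$ and $\varsigma$ by
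$$T^{1+\sigma}=n^{1-\gamma+\sigma\delta/8},\qquad\varsigma=n^{\gamma-1-\sigma\delta/2}.$$
From \eqref{tail}, Markov's inequality and $\pi_i\lesssim\tau_i/n$, we get whp
\begin{equation}\label{small}
1\le\chi\lesssim T^\sigma,\qquad\|\pi_B\|_2\lesssim\varsigma,\qquad T\chi\varsigma\lesssim n^{-3\sigma\delta/8}.
\end{equation}
Since $\gamma>1/2$, we have $(1-\gamma)/(1+\sigma)<1-\gamma<1/2<\gamma$. So there is $c_0>0$ such that, for all small $\delta$,
\begin{equation}\label{c0}
T\le n^{1/2-c_0},\qquad pT\le n^{-c_0},\qquad n^{\delta-\gamma}\le\varsigma=o(p).
\end{equation}

The feedback is carried by the kernel $R(t)=\sum_{j\in B}\pi_j(Qe^{tL})_{jj}$. We have $(Qe^{tL})_{jj}\ge Q_{jj}e^{-\eps_jt}$ and $\nu(S)=o(T^{-1/\gamma})$. Keeping the terms with $\tau_j>2(1+t)$ and using Lemma \ref{stat}, we get
\begin{equation}\label{R}
R(t)\ge c(1+t)^{\sigma-1}\qquad(0\le t\le T).
\end{equation}
Let $U(t)=\int_0^tx(S)$, and fix a large constant $U_0$. The symbol $*$ denotes convolution on $[0,t]$.

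\subsection*{The response of the bulk}
For the moment regard the $x_l(\cdot)$, $l\in S$, as arbitrary nonnegative continuous functions. Put $e=1_B\circ\sum_{l\in S}x_lW_l$, and define
$$\dot Z^0=Z^0L+(Z^0\circ e)Q,\quad Z^0(0)=\pi,\qquad\Gamma=WZ_B^0.$$
Iterating Duhamel's formula gives
\begin{equation}\label{dyson}
\Gamma_i(t)=\sum_{m\ge0}\ \sum_{l_1,\dots,l_m\in S}\int\prod_{k=1}^mx_{l_k}(t_k)\ \mathbf E\prod_{k=1}^{m+1}W_{l_kJ_k}1_{\{J_k\in B\}}.
\end{equation}
The integral is over $0<t_1<\dots<t_m<t_{m+1}=t$, and $l_{m+1}=i$. The symbol $\mathbf E$ averages over a chain with $J_1\sim\pi$ and transition matrices $Qe^{(t_{k+1}-t_k)L}$. Every $J_k$ has law $\pi$. Define $\bar\Gamma_i(t)$ by replacing $W$ with $W'$ in \eqref{dyson} and averaging over $W'$, with the functions $x_l$ held fixed.

\begin{lemma}\label{resp}
Whp $\|\Gamma(t)-\bar\Gamma(t)\|_\infty\lesssim\varsigma$, simultaneously for all $t\le T$ and all functions $x_l$ with $U(t)\le U_0$. Moreover:
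\begin{enumerate}
\item $\bar\Gamma=0$ on $B$, $\bar\Gamma\ge0$ on $S$, and $\bar\Gamma_1\ge v_0R*x_1$;
\item if $l\in S$ and $x_l\le x_1$ on $[0,t]$, then $\bar\Gamma_1-\bar\Gamma_l\ge v_0R*(x_1-x_l)$ there;
\item if $U(t)\le1$, then $\int_0^t\bar\Gamma_1\le C\bigl(1+\int_0^tR*x_1\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The terms of order $m$ total at most $U_0^m/m!$, so we may assume $m\le\log n$. Consider one coefficient $\mathbf E\prod(\cdots)$. Replacing $W$ by $W'$ changes it by $\lesssim1/n+\max_B\pi_j\lesssim\varsigma$. Changing one variable $W'_{lj}$, $j\in B$, changes it by at most $2\pi_j\#\{k:l_k=l\}$. By McDiarmid's inequality it is within $(\log n)^3\|\pi_B\|_2$ of its mean, except with probability $e^{-c\log^4n}$. There are $n^{O(\log n)}$ choices of indices and of times on a grid of mesh $n^{-2}$, and the coefficient is Lipschitz in each time. A union bound proves the first claim.

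Every monomial in independent symmetric variables has nonnegative mean, and its mean is zero if some variable occurs exactly once. The term $m=1$ of $\bar\Gamma_1$ is $v_0R*x_1$. This gives (1).

For (2), let $l\ne1$ and put $H_j^\pm=(W'_{1j}\pm W'_{lj})/2$. The joint law is invariant under changing the sign of any one $H_j^+$ or $H_j^-$, so monomials still have nonnegative mean. Now
$$x_1W'_{1j}+x_lW'_{lj}=(x_1+x_l)H_j^++(x_1-x_l)H_j^-,\qquad W'_{1j}-W'_{lj}=2H_j^-.$$
Thus every term of $\bar\Gamma_1-\bar\Gamma_l$ is nonnegative. Keep the term $m=1$.

For (3), put $R_k(t)=\sum_{j\in B}\pi_j(Q^{k+1}e^{tL})_{jj}\in[0,1]$. A monomial in $\bar\Gamma_1$ has mean zero unless $(l_k,J_k)=(1,J_{m+1})$ for some $k\le m$. Integrating out the other times gives
$$\bar\Gamma_1\le\exp(U)\sum_{k\ge0}\frac{U^k}{k!}R_k*x_1.$$
Since $R_{k+1}-R_k=\dot R_k$, we have $\int_0^sR_k\le k+\int_0^sR$ for every $s$. This gives (3).
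\end{proof}

\subsection*{Reduction to the leaders}
Now let $x$ solve \eqref{cent} with $x(0)=\pi$. Put
$$G=Wx_B,\qquad\Phi(t)=\int_0^tx\cdot g,\qquad X=\exp(\Phi)\,x.$$
Then $\dot X=XL+(X\circ g)Q$. Let $Z$ solve the same equation with $g$ replaced by $g_B=e+G_B$, and with $Z(0)=\pi$. Put $\Delta=X_B-Z_B$. Let $t_*$ be the first time at which $t=T$, or $U=U_0$, or $\int_0^t\|G_B\|_\infty=1$.

\begin{lemma}\label{red}
There is a function $\rho(t)$ on $[0,t_*]$, with $|\log\rho|\le C(1+U)$ for an absolute $C$, such that
\begin{equation}\label{field}
\int_0^{t_*}\|G-\rho\bar\Gamma\|_\infty=o(1).
\end{equation}
Moreover $\|\Delta\|_1=O(n^{\delta-\gamma})$ on $[0,t_*]$, and uniformly for $i\in S$ and $t\le t_*$,
\begin{equation}\label{lead}
X_i(t)=(\pi_i+o(p))\exp\int_0^tg_i.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|g_B\|_\infty\le x(S)+\|G_B\|_\infty$, and hence $|\Phi|\le2U+1$. Since $\pi Q=\pi$ and $1+g\ge0$, comparison with multiples of $\pi$ shows that $Z$ and $Z^0$ lie between $\exp(-U-1)\pi$ and $\exp(U+1)\pi$.

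Let $\mathcal F=\sum_{j\in B,\,i\in S}|\Delta_j|(1+g_j)Q_{ji}$. Subtracting the equations for $X$ and $Z$ gives
$$\frac{d}{dt}\|\Delta\|_1+\mathcal F\le\|g_B\|_\infty\|\Delta\|_1+n^{\delta-\gamma}\bigl(2X(S)+Z(S)\bigr).$$
As $|S|pT\le1$, Gronwall's inequality gives $\|\Delta\|_1+\int\mathcal F=O(n^{\delta-\gamma})$.

Write $Z=\lambda(t)Z^0+\pi\circ\xi$, choosing the scalar $\lambda$ so that $Z^0\cdot\xi=0$. Then $|\log\lambda|\le2U+2$, and Lemma \ref{star} applies to $\xi$. We have
$$\pi\circ\dot\xi=(\pi\circ\xi)L+(\pi\circ\xi\circ e)Q+(Z\circ G_B)Q-\dot\lambda Z^0.$$
Pair this with $\xi$. The last term drops out, and we get
$$\tfrac12\dot V\le-\En+x(S)V+C\Bigl(\sum_{j\in B}u_jG_j^2\Bigr)^{1/2}\|Q\xi\|_*.$$
Here
\begin{equation}\label{Gsplit}
G=\exp(-\Phi)\bigl(\lambda\Gamma+W(\pi\circ\xi)_B+W\Delta\bigr).
\end{equation}
On $B$ the first and third terms are $\lesssim\varsigma$. For the second, use Lemma \ref{norm} with weights $u_B$, noting that $\max_Bu_j\lesssim T\varsigma$. The result is
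$$\Bigl(\sum_{j\in B}u_jG_j^2\Bigr)^{1/2}\lesssim\sqrt\chi\,\varsigma+\sqrt{T\chi\varsigma}\,\|\xi\|_*.$$
By \eqref{small} and Lemma \ref{star},
$$\dot V\le-\En+(2x(S)+1/T)V+n^{o(1)}\chi\varsigma^2.$$
Hence $V+\int\En\lesssim T\chi\varsigma^2$, and so $\int\|\xi\|_*^2\lesssim T\chi\varsigma^2$. By Cauchy--Schwarz, $\int\|\pi\circ\xi\|_1\lesssim T\chi\varsigma$. Now \eqref{Gsplit}, \eqref{small} and Lemma \ref{resp} give \eqref{field} with $\rho=\lambda\exp(-\Phi)$.

For $i\in S$,
$$\dot X_i=(g_i+O(n^{\delta-\gamma}))X_i+\sum_{j\ne i}X_j(1+g_j)Q_{ji}.$$
The sum is at most $C\pi_i\eps_i+\mathcal F+2n^{\delta-\gamma}X(S)$. Its integral is $\lesssim T/n+n^{\delta-\gamma}$, and so is $o(p)$. Also $Tn^{\delta-\gamma}=o(1)$. Finally $\int_0^sg_i\ge-U_0-o(1)$ for all $s\le t_*$, by \eqref{field} and $\bar\Gamma\ge0$. Variation of constants gives \eqref{lead}.
\end{proof}

Since $\bar\Gamma=0$ on $B$, \eqref{field} shows that the third condition defining $t_*$ is never the one reached.

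\begin{lemma}\label{race}
If $\delta$ is small, there is $c_1>3\delta$ such that $\int_0^{t_*}x(S\setminus\{1\})=o(1)$ and $x_l\le n^{-c_1}$ on $[0,t_*]$ for all $l\in S\setminus\{1\}$.
\end{lemma}
\begin{proof}
Let $[0,t']\subset[0,t_*]$ be the largest interval on which $\int_0^tx(S\setminus\{1\})\le1/\log n$ and $x_l\le(1-\eta/2)x_1$ for all $l\in S\setminus\{1\}$. As $W_{11}\ge W_{l1}$, we have $g_1-g_l\ge G_1-G_l-2x(S\setminus\{1\})$. By Lemmas \ref{red} and \ref{resp}(2),
\begin{equation}\label{ratio}
\frac{x_l(t)}{x_1(t)}\le(1-\eta+o(1))\exp\Bigl(-\frac{v_0\eta}2\int_0^t\rho\,(R*x_1)\Bigr)\qquad(t\le t').
\end{equation}

Let $t_1$ be the first time at which $x_1=n^{c_0/2}p$, or $t'$ if that comes first. By \eqref{c0}, $U(t_1)\le n^{2\delta-c_0/2}$, and $x_l\le n^{-c_0/2}$ up to time $t_1$. If $t_1<t'$, then \eqref{lead} and Lemma \ref{resp}(3) force $\int_0^{t_1}R*x_1\ge c\log n$. By \eqref{ratio}, $x_l\le n^{-c_1}x_1$ on $[t_1,t']$. Since $U(t_1)\le1$, the constant $c_1\le c_0/2$ depends on neither $\delta$ nor $U_0$.

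Choose $\delta<c_1/3$. Then $\int_0^{t'}x(S\setminus\{1\})\le(1+U_0)n^{2\delta-c_1}$. Both conditions defining $t'$ thus hold strictly at $t'$, and so $t'=t_*$.
\end{proof}

\subsection*{The takeover}
Write $\mathrm{err}$ for nonnegative functions with integral $o(1)$ over $[0,t_*]$, and put $G^*=\sum_{j\ne1}W_{1j}x_j$. We have shown that
\begin{equation}\label{fit}
g_1=\omega x_1+G^*,\qquad G^*\ge\rho v_0R*x_1-\mathrm{err},\qquad\|g_B\|_\infty\le\omega x_1+\mathrm{err}.
\end{equation}

While $U\le1$, we have $x_1\asymp X_1$ and $\rho\asymp1$, with constants independent of $U_0$. Suppose $X_1(s)=y\le1$. By \eqref{lead} and \eqref{fit}, $X_1\ge y/2$ afterwards. Then \eqref{R} gives
$$X_1(s+t)\ge\tfrac12y\exp(cyt^{1+\sigma})\qquad(t\ge1).$$
So $X_1$ reaches $2y$ within time $Cy^{-1/(1+\sigma)}$, and meanwhile $\int x_1$ grows by at most $Cy^{\sigma/(1+\sigma)}$. Sum over $y=p,2p,4p,\dots$, up to a small constant. We find a time
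$$t_2\le Cp^{-1/(1+\sigma)}=o(T)\quad\text{with}\quad x_1(t_2)\ge c,\quad U(t_2)<1.$$

Fix a small $\eta'>0$. By Lemmas \ref{red} and \ref{race},
$$g_1-x\cdot g\ge\omega x_1(1-x_1)+(1-2x_1)G^*-\mathrm{err}.$$
Use $G^*\ge-\mathrm{err}$ when $x_1\le1/2$, and $G^*\le\omega(1-x_1)$ otherwise. As long as $x_1\le1-\eta'$, we get
$$\frac d{dt}\log\frac{x_1}{1-x_1}\ge\omega\min(x_1,1-x_1)-\mathrm{err}.$$
Hence $x_1(t_3)=1-\eta'$ at some $t_3\le t_2+C(\eta')$. Taking $U_0>1+C(\eta')$ ensures that $t_3<t_*$.

By \eqref{fit}, on $[t_2,t_3]$ the quantity $\max_jZ_j/\pi_j$ grows no faster than $X_1$, up to a factor $1+o(1)$. Since $\exp(-\Phi)\le1/X_1$,
\begin{equation}\label{left}
x_B(t_3)\le C\pi+C|\Delta(t_3)|,
\end{equation}
with $C$ independent of $\eta'$.

\subsection*{Permanence}
For $j\ne1$ let $\kappa_j=\omega-W_{1j}\in(0,2)$. Run the chain $J_s$ with generator $L$ from $j$, and let $\mathcal T$ be the time at which it hits $1$. Put $v_1=0$ and
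$$v_j=\mathbf E_j\int_0^{\mathcal T}\exp\Bigl(-\frac12\int_0^t\kappa_{J_s}\,ds\Bigr)dt.$$
For $j\ne1$ we have $(Lv)_j=\kappa_jv_j/2-1$ and $v_j\ge1/2$. Also $g_j-x\cdot g\le-\kappa_j+6(1-x_1)$. So $\Psi=x\cdot v$ satisfies
\begin{equation}\label{lyap}
\begin{split}
\dot\Psi&=\sum_jx_j\bigl((1+g_j)(Lv)_j+(g_j-x\cdot g)v_j\bigr)\\
&\le2\eps_1P_1\cdot v-(1-x_1)(1-\omega-6\Psi).
\end{split}
\end{equation}

We now estimate $v$. Given $\G$, a vertex $l$ not adjacent to $1$ has $\PP(\kappa_l\le y)\le Cy^2$. By Lemma \ref{graph} with $S$ marked, vertex $1$ lies on no cycle of length two. So whp its $(\log n)^C$ neighbors all have $\kappa_l\gtrsim1$. It follows that $\max v_j\le2/\min\kappa_l\lesssim\sqrt n$. It also follows that $\sum_{l\ne1}\pi_l\kappa_l^{-3/2}\le1/\eta$ with probability $1-O(\eta)-o(1)$, and we assume this. By Jensen's inequality,
\begin{equation}\label{jensen}
v_j\le\int_0^\infty\frac1t\int_0^t\sum_{l\ne1}(e^{sL})_{jl}\,e^{-t\kappa_l/2}\,ds\,dt.
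\end{equation}
The range $t>n$ is negligible. Given $\G$, non-neighbors contribute $O(1)$ in expectation, while neighbors contribute $\lesssim1$. So whp $P_1\cdot v\lesssim1$ and $\sum_{l\in S}v_l\lesssim n^{2\delta}$.

If $0\le z\le C\pi$ and $\|z\|_1\le\eta'$, split \eqref{jensen} at $t=\Lambda$ and use the stationarity of $\pi$. With $\Lambda=\eta'^{-2/3}$ this gives
$$z\cdot v\le\Lambda\eta'+C\Lambda^{-1/2}\sum_{l\ne1}\pi_l\kappa_l^{-3/2}\le C\eta'^{1/3}.$$
By \eqref{left} and Lemmas \ref{red} and \ref{race}, for small $\delta$,
$$\Psi(t_3)\le C\eta'^{1/3}+n^{\delta-\gamma+1/2+o(1)}+n^{2\delta-c_1+o(1)}<\Psi_0:=2C\eta'^{1/3}.$$

Take $\eta'$ so small that $12\Psi_0<1-\omega$. Whenever $\Psi=\Psi_0$, we have $1-x_1\ge\Psi_0/\max v_j\gtrsim n^{-1/2}$, whereas $\eps_1P_1\cdot v\lesssim n^{-\gamma}$. So \eqref{lyap} is negative there. Therefore $1-x_1\le2\Psi\le2\Psi_0$ for all $t\ge t_3$. We have $t_3\le T=o(\sqrt n)$, and we may let first $\eta'$ and then $\eta$ tend to $0$. This completes the proof of Theorem \ref{B}.

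\section{The comparison, for populations}\label{comp}
For a single student and $\beta<0$, the analysis of \cite{r1} finds no advantage in batch learning. For a population there is an advantage at every $\beta$.

\begin{theorem}\label{C}
Let $Q$ in \eqref{lde} come from the memoryless learner or from learning with full memory, and let $b=o(b_*\log n/\log\log n)$. Then whp every solution has $\limsup_{t\to\infty}\max_ix_i(t)=o(1)$.
\end{theorem}
\begin{proof}
The hypothesis says that $br=o(\log n)$. By Lemma \ref{count}, whp each teacher has $c\log n$ wrong grammars with overlap above $1-2r$. Fix $\eta>0$ and draw the student's list of guesses in advance. With probability $1-o(1)$, at least $\frac12c\eta\log n$ of the first $\eta n$ guesses are such grammars. Each of these, once reached, is held for $\lfloor1/(4r)\rfloor$ sentences with probability at least $1/2$, independently. So with probability $1-o(1)$ the final guess is among the first $\eta n$. A given grammar occurs among these with probability at most $\eta$. Thus $\max Q_{ij}\le\eta+o(1)$, and \eqref{iter} with $k=1$ finishes the proof.
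\end{proof}

By Theorems \ref{A} and \ref{C}, batch learners can sustain a dominant grammar with fewer sentences than either competitor, by a factor of order at least $\log n/\log\log n$. A population can use the most isolated of its $n$ grammars, and even that grammar has on the order of $\log n$ rivals within distance $2r$. The batch learner eliminates these rivals simultaneously, in about $(\log\log n)/r$ sentences. The other two learners must try them one after another.

Some cases remain open. Theorem \ref{A} locates the onset of coherence, but does not show that coherent states persist at every larger $b$. Theorem \ref{B} treats uniform overlaps and the initial state $\pi$, and leaves out the critical values $\gamma=1/2$ and $\gamma=1$.

\begin{thebibliography}{99}
\bibitem{bcs} C. Bordenave, P. Caputo and J. Salez, Cutoff at the ``entropic time'' for sparse Markov chains, \emph{Probab. Theory Related Fields} 173 (2019), 261--292.
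\bibitem{bou} J.-P. Bouchaud, Weak ergodicity breaking and aging in disordered systems, \emph{J. Physique I} 2 (1992), 1705--1713.
\bibitem{do} S. Diederich and M. Opper, Replicators with random interactions: a solvable model, \emph{Phys. Rev. A} 39 (1989), 4333--4336.
\bibitem{gk} T. L. Griffiths and M. L. Kalish, Language evolution by iterated learning with Bayesian agents, \emph{Cognitive Science} 31 (2007), 441--480.
\bibitem{knn} N. L. Komarova, P. Niyogi and M. A. Nowak, The evolutionary dynamics of grammar acquisition, \emph{J. Theor. Biol.} 209 (2001), 43--59.
\bibitem{kr} N. L. Komarova and I. Rivin, Harmonic mean, random polynomials and stochastic matrices, arXiv:math/0105236.
\bibitem{lp} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., Amer. Math. Soc., 2017.
\bibitem{mit} W. G. Mitchener, Bifurcation analysis of the fully symmetric language dynamical equation, \emph{J. Math. Biol.} 46 (2003), 265--285.
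\bibitem{nkn} M. A. Nowak, N. L. Komarova and P. Niyogi, Evolution of universal grammar, \emph{Science} 291 (2001), 114--118.
\bibitem{r1} I. Rivin, Yet another zeta function and learning, arXiv:cs/0107033.
\bibitem{r2} I. Rivin, The moment zeta function and applications, arXiv:math/0201109.
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
\end{thebibliography}

\end{document}
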